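# Non-convex Robust Optimization over Many Domains at the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a non-convex model against an adversary who reweights $K$ domains. Qian et al. (2019) measure convergence by the average squared gradient norm of the model and the average regret of the adversary. They obtain $O(T^{-1/3})$ for both, and read the gap to the $O(T^{-1/2})$ rate of SGD as evidence that the minimax problem is harder. We show that, up to logarithms, there is no gap and the number of domains costs only an additive term. Gradient norm $\epsilon$ and regret $\delta$ require $\tilde\Theta(\epsilon^{-4}+K\delta^{-2})$ examples, and a single-loop algorithm that draws four examples per iteration attains this bound. The key is a no-regret adversary that raises the learner's objective by only a polylogarithmic amount over the whole run, whatever the learner does. It also gives $\tilde\Theta(\epsilon^{-3}+K\delta^{-2})$ with variance reduction, an additive bound for non-smooth losses, and ensembles of only $O(\log(K)/\delta)$ models. No reduction to black-box local search can have additive cost. Finally, we obtain the $\tilde O(\epsilon^{-4})$ rate for general smooth minimax problems, with neither convexity nor concavity.

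## 1 Introduction

A model shared by many groups of users should be judged by its worst domain. The usual training method is a game: an adversary moves weight toward domains with large loss, and the learner runs SGD on the weighted loss. For convex losses the cost of this game is well understood. It is the cost of one learning problem plus $\tilde O(K/\delta^2)$ examples for locating the hard domains (Haghtalab, Jordan, and Zhao 2022).

For non-convex losses, the known costs multiply. Chen et al. (2017) train a new model after every update of the weights. Qian et al. (2019) update both players together, but their analysis meets a trade-off. With step-size $\eta$, the adversary's regret bound includes $\log(K)/\eta$. Its moves can also raise the learner's objective by order $\eta T$, and the learner must descend that amount again. Balancing these effects gives the rate $T^{-1/3}$. To recover $T^{-1/2}$, they either add a strongly concave regularizer, which changes the problem, or pass over all the data at each iteration.

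We remove this trade-off. The training domain is chosen by a *duel*: draw two domains from the current weights and favor the one with the larger sampled loss. Compared with the weights, the duel earns the adversary a bonus equal to the variance of the domain losses. The same variance governs how much a weight update raises the learner's objective. So an adversary that has disturbed the learner has also collected a bonus, and it can spend the bonus on a smaller step-size. The total disturbance falls to $O(\log K\log T)$ while the regret stays near-optimal.

Table 1 lists the consequences. As in the non-convex results of Chen et al. and in Theorem 1 of Qian et al., our guarantees concern the sequence of models, used as an ensemble. We do not claim that one iterate is stationary for the worst-case loss.

**Table 1.** Queries for gradient norm $\epsilon$ and regret $\delta$, up to logarithms. For earlier methods we charge $K$ queries per evaluation of all domains and ignore any other dependence on $K$.

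| Method | Setting | Queries |
|---|---|---|
| Qian et al., Lemma 2, best step-sizes | smooth | $K(\epsilon^{-4}\delta^{-1}+\delta^{-2})$ |
| Zhang and Xiao, one model, $\delta=\epsilon^2$ | smooth examples | $K\epsilon^{-5}$ |
| Theorem 1 (optimal) | smooth | $\epsilon^{-4}+K\delta^{-2}$ |
| Theorem 3 (optimal) | smooth examples | $\epsilon^{-3}+K\delta^{-2}$ |
| Theorem 4 | non-smooth, radius $\rho$ | $\rho^{-1}\epsilon^{-3}+K\delta^{-2}$ |

## 2 Related Work

SGD against multiplicative weights is the standard method for group robustness (Qian et al. 2019; Sagawa et al. 2020). Its additive bounds in the convex case (Haghtalab, Jordan, and Zhao 2022; Soma et al. 2022; Zhang et al. 2023) rest on a regret bound for the learner, which is unavailable without convexity. Chen et al. (2017) assume an approximate global optimizer instead. Hazan, Singh, and Zhang (2017) obtain stationarity against losses averaged over a long window. Here each model must be stationary for its own weights.

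Another line of work seeks one stationary point of the worst-case loss. This is a stronger goal, and its known rates are slower. Prox-linear methods with variance reduction use $O(\epsilon^{-5})$ evaluations of the whole loss vector (Zhang and Xiao 2022). For general non-convex concave problems the rates are $\tilde O(\epsilon^{-3})$ with exact gradients and $O(\epsilon^{-6})$ with stochastic gradients. Wu, Gu, and Yang (2026) show that zero-respecting methods cannot improve these exponents.

Several of our ingredients are known. The duel is a form of proportional imitation (Schlag 1998). Our potential is the mean-variance objective of Krueger et al. (2021), with moving weights. Reacting to the current loss is familiar from optimistic online learning (Rakhlin and Sridharan 2013) and the exponential multiplier method (Tseng and Bertsekas 1993). Self-tuned exponential weights appear in de Rooij et al. (2014). To our knowledge, what is new is the use of the adversary's negative regret to bound the total descent required of a non-convex learner.

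## 3 Robust Optimization with a Dueling Adversary

Let $f_1,\dots,f_K:\mathbb R^d\to[0,\infty)$ be differentiable domain risks, with $K\ge2$. Write $\mathbf f=(f_1,\dots,f_K)$ and $\mathcal L(p,W)=p^\top\mathbf f(W)$ for $p$ in the simplex $\Delta$. A *query* $(W,k)$ draws a fresh example from domain $k$. It returns a loss $\ell$ and a gradient $g$ with means $f_k(W)$ and $\nabla f_k(W)$.

A random sequence $(W_t,p_t)_{t\le T}$ is measured by the two quantities of Qian et al.:

$$
\mathcal G=E\Big[\frac1T\sum_t\|\nabla_W\mathcal L(p_t,W_t)\|^2\Big],\qquad
\mathcal R=E\Big[\max_{p\in\Delta}\frac1T\sum_t\big(\mathcal L(p,W_t)-\mathcal L(p_t,W_t)\big)\Big].
$$

It is an *$(\epsilon,\delta)$-solution* if $\mathcal G\le\epsilon^2$ and $\mathcal R\le\delta$, where $\delta\le1$. An algorithm may give $p_t$ as a vector or as a sampling procedure.

We use two assumptions. The first holds throughout Sections 3.1–3.3.

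**(A1)** The initial model satisfies $\max_kf_k(W_0)\le B$, where $B\ge1$. For each $W$, all losses that can be returned at $W$ lie in one interval of length 1.

**(A2)** Each $f_k$ is $L$-smooth. A gradient $g$ returned at $W$ by any domain satisfies $E\|g-\nabla f_j(W)\|^2\le\sigma^2$ for all $j$.

After rescaling, both follow from the smoothness and boundedness assumptions of Qian et al.

A *duel* at $(W,q)$ draws $i,j\sim q$ independently and queries their losses $\ell_i,\ell_j$ at $W$. The winner is $i$ with probability $(1+\ell_i-\ell_j)/2$, and $j$ otherwise. With $u=\mathbf f(W)$, the winner has distribution

$$
p(u,q)_k=q_k(1+u_k-q^\top u)=\frac{\partial\phi(u,q)}{\partial u_k},\qquad
\phi(u,q)=q^\top u+\tfrac12\operatorname{Var}_{k\sim q}(u_k). \tag{1}
$$

**Algorithm 1: Dueling Adversary**

> **Input:** horizon $T$ and mini-batch size $m$.
>
> Set $\kappa=K/m$, $H_0=0$, $M_0=0$ and $1/\eta_1=2+\kappa+\sqrt{\kappa T/\log K}$.
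>
> **For** $t=1,\dots,T$:
>
> 1. Announce $q_t\propto\exp(\eta_tH_{t-1})$ and receive $W_t$ from the learner.
> 2. Run $m$ independent duels at $(W_t,q_t)$. In duel $r$, let $\ell_r$ be the loss of the first contestant. Query the winner on a fresh example to get $(\ell_r^+,g_r)$.
> 3. Set $\hat g_t=\frac1m\sum_rg_r$ and $\hat v_t=\frac1m\sum_r(\ell_r^+-\ell_r)$.
> 4. Draw $s$ uniformly from $[K]$. For $r\le m$, query domain $s+r \pmod K$ at $W_t$ to get a loss $\ell'_r$. Set $h_t=\kappa\sum_r(\ell_r'-\ell_r)\,\mathbf e_{s+r}$.
> 5. Set $H_t=H_{t-1}+h_t$ and $M_t=\max\{M_{t-1},\sum_{\tau\le t}\hat v_\tau\}$.
> 6. Set $1/\eta_{t+1}=1/\eta_1+M_t/(2\log K)$.

An iteration uses $4m$ queries. The adversarial distribution is the law of the winner, $p_t=p(\mathbf f(W_t),q_t)$. Define $\Phi_t(W)=\phi(\mathbf f(W),q_t)$. By (1), $\hat g_t$ is an unbiased estimate of

$$\nabla_t:=\nabla\Phi_t(W_t)=\nabla_W\mathcal L(p_t,W_t).$$

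The next two lemmas hold for every learner and need no smoothness. All proofs are in the appendix.

**Lemma 1.** *Algorithm 1 satisfies*

$$\mathcal R\le5\sqrt{\frac{K\log K}{mT}}+\Big(4+\frac{2K}{m}\Big)\frac{\log K}{T}.$$

Write $\Lambda=\log K\cdot\log(eT)$, $A=B+32\Lambda$ and $\operatorname{osc}(u)=\max_ku_k-\min_ku_k$.

**Lemma 2.** *Algorithm 1 satisfies*

$$E\sum_t\big[\Phi_{t+1}(W_t)-\Phi_t(W_t)\big]\le21\Lambda,\qquad E\sum_t\|q_{t+1}-q_t\|_1^2\le40\Lambda.$$

*Moreover, for any random points $X_1=W_0,X_2,\dots,X_{T+1}$,*

$$E\sum_t\big[\Phi_t(X_t)-\Phi_t(X_{t+1})\big]\le A+E\sum_t\operatorname{osc}\big(\mathbf f(X_{t+1})-\mathbf f(W_t)\big)^2. \tag{2}$$

Analyses of non-convex minimization use the fact that the total descent is at most $B$. Inequality (2) supplies the same fact for the game, with $A$ in place of $B$ and a second-order remainder.

### 3.1 Smooth Non-convex Losses

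**Theorem 1.** *Assume (A2). Run Algorithm 1 with $W_1=W_0$ and $W_{t+1}=W_t-\eta_w\hat g_t$, where*

$$\eta_w=\min\Big\{\frac1{11L},\sqrt{\frac{2Am}{11L\sigma^2T}}\Big\}.$$

*Then*

$$\mathcal G\le\frac{22LA}{T}+10\sigma\sqrt{\frac{LA}{mT}}.$$

*In particular, with $m=1$ an $(\epsilon,\delta)$-solution is found using*

$$\tilde O\Big(\frac{LB\sigma^2}{\epsilon^4}+\frac{LB}{\epsilon^2}+\frac K{\delta^2}\Big) \tag{3}$$

*queries. With a suitable $m$, the same bound holds when every $p_t$ must be output as a vector.*

**Remark.** With $m=K$, an iteration costs $O(K)$ queries, as in Qian et al. Both $\mathcal G$ and $\mathcal R$ are then $\tilde O(T^{-1/2})$, with no regularizer and no pass over the data. The first two terms of (3) are the cost of SGD on one domain (Ghadimi and Lan 2013).

The criterion gives a global guarantee whenever stationary points of fixed mixtures are good.

**Corollary 1.** *Suppose that for all $p$ and $W$,*

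$$\mathcal L(p,W)\le\alpha\inf_{W'}\mathcal L(p,W')+\omega\big(\|\nabla_W\mathcal L(p,W)\|^2\big),$$

*where $\alpha\ge1$ and $\omega$ is concave and nondecreasing. Then every $(\epsilon,\delta)$-solution satisfies*

$$E\max_k\frac1T\sum_tf_k(W_t)\le\alpha\inf_W\max_kf_k(W)+\omega(\epsilon^2)+\delta.$$

This is the form of guarantee in Chen et al., obtained from one training run. If the loss is convex in the prediction, it also holds for the single predictor that averages the models' outputs. For example, suppose every mixture satisfies the Polyak–Łojasiewicz inequality, so that $\alpha=1$ and $\omega(x)=x/(2\mu)$. Then excess worst-domain risk $\delta$ costs $\tilde O\big((LB\sigma^2/\mu^2+K)/\delta^2+LB/(\mu\delta)\big)$ queries.

Subsampling reduces a general ensemble to $O(\log(K)/\delta^2)$ members. Training longer between weight updates gives a quadratically better dependence on $\delta$.

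**Theorem 2.** *Under (A2), an $(\epsilon,\delta)$-solution with only $T=\lceil11\log(K)/\delta\rceil$ models can be found with an expected number of queries bounded by (3).*

### 3.2 Variance Reduction and Non-smooth Losses

The same adversary works with other optimizers. For variance reduction we add the following assumption.

**(A3)** One example can be evaluated at two points, and $E\|g(W)-g(W')\|^2\le L^2\|W-W'\|^2$. The difference $c$ between the losses of two independent examples, from any two domains, satisfies $E(c(W)-c(W'))^2\le4L\|W-W'\|^2$. Finally, $\sigma^2\le4L$.

These inequalities hold when the loss of every example is $L$-smooth with values in $[0,1]$, by the argument for (8) below.

**Theorem 3.** *Under (A2) and (A3), an $(\epsilon,\delta)$-solution can be found with*

$$\tilde O\Big(\frac{LB\sigma}{\epsilon^3}+\frac{LB}{\epsilon^2}+\frac K{\delta^2}\Big)$$

*queries.*

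Without smoothness, stationarity is measured by averaging gradients within a radius $\rho$.

**Theorem 4.** *In place of (A2), assume only $E\|g\|^2\le\sigma^2$. Let $\epsilon\le\min\{\sigma,1/\rho\}$. With*

$$\tilde O\Big(\frac{B\sigma^2}{\rho\epsilon^3}+\frac K{\delta^2}\Big)$$

*queries, one can find a sequence with $\mathcal R\le\delta$ and the following property. It splits into blocks of equal length $n$, the models in each block are within distance $\rho$ of each other, and a uniformly random block $I$ satisfies*

$$E\Big\|\frac1n\sum_{t\in I}\nabla_W\mathcal L(p_t,W_t)\Big\|\le\epsilon.$$

**Remark.** In both theorems the first term is the known single-domain rate (Fang et al. 2018; Cutkosky, Mehta, and Orabona 2023).

### 3.3 Optimality

**Theorem 5.** *There are constants $c,c'>0$ such that the following holds for $\epsilon\le\min\{\sigma,c'\sqrt{LB}\}$, $\delta\le1/16$ and sufficiently large $d$. Suppose a randomized algorithm returns an $(\epsilon,\delta)$-solution on every instance satisfying (A1) and (A2). Suppose it uses at most $N$ queries, including those needed to draw one index from a given $p_t$. Then*

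$$N\ge c\Big(\frac{LB\sigma^2}{\epsilon^4}+\frac K{\delta^2}\Big).$$

*If it need only handle instances that also satisfy (A3), then $N\ge c\,(LB\sigma/\epsilon^3+K/\delta^2)$.*

Thus Theorems 1 and 3 are optimal in all parameters, up to logarithms.

One might hope to get additive cost simply by warm-starting a generic trainer. This is impossible. Consider a set of models $x$ with known loss vectors $u(x)\in[0,1]^K$. A *$\gamma$-improver* takes $(x,p)$ and either returns $x'$ with $p^\top u(x')\le p^\top u(x)-\gamma$, or declares $(x,p)$ *stuck*. A reduction may call it on the initial model and on any model returned earlier. For a fixed $p$, a stuck pair is reached in $O(1/\gamma)$ calls.

**Proposition 1.** *Let $\gamma\le\delta\le1/30$ and $K\ge\delta^{-2}$. There is an instance on which every distribution over stuck pairs with*

$$\max_kE\,u_k(x)-E\,p^\top u(x)\le\delta$$

*uses $\Omega(\delta^{-2})$ distinct models. Reaching these models takes $\Omega(1/(\gamma\delta))$ calls.*

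### 3.4 General Minimax Problems

The principle does not need linearity in $p$. Let $\mathcal P$ be a compact convex set of diameter $D>0$. Let $\mathcal L(p,W)$ be any function with $L$-Lipschitz gradient on $\mathcal P\times\mathbb R^d$, and put $F(W)=\max_p\mathcal L(p,W)$. Assume that both $F(W_1)-\inf F$ and $F(W_1)-\mathcal L(p_1,W_1)$ are at most $B$.

Let $(\hat g_t^p,\hat g_t^W)$ be the average of $m$ independent unbiased estimates of $\nabla\mathcal L(p_t,W_t)$, each of variance at most $\sigma^2$. Starting from $q_1=p_1$, update

$$
\begin{aligned}
W_{t+1}&=W_t-\frac{\hat g^W_t}{230L},\\
p_{t+1}&=\Pi_{\mathcal P}\Big(p_t+\frac{\hat g_t^p-2L(p_t-q_t)}{4L}\Big),\\
q_{t+1}&=q_t+\gamma_t(p_t-q_t),\qquad \gamma_t=\frac{D^2}{D^2+\sum_{s\le t}\|p_s-q_s\|^2}.
\end{aligned}\tag{4}
$$

Moving anchors are used in smoothed gradient descent-ascent (Zhang et al. 2020; Zheng et al. 2023). The feature needed here is the rule that slows the anchor.

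**Theorem 6.** *Let $A'=B+LD^2\log(eT)$. For an absolute constant $C$, the iteration (4) satisfies*

$$
\mathcal G\le C\Big(\frac{LA'}T+\frac{\sigma^2}m\Big),\qquad
E\max_{p\in\mathcal P}\frac1T\sum_t\langle\nabla_p\mathcal L(p_t,W_t),p-p_t\rangle\le C\Big(\frac{A'}T+\frac{\sigma^2}{Lm}\Big).
$$

**Remark.** If $\mathcal L$ is concave in $p$, the second quantity bounds $\mathcal R$. An $(\epsilon,\epsilon^2/L)$-solution then costs $\tilde O(\epsilon^{-2})$ exact gradients or $\tilde O(\epsilon^{-4})$ stochastic gradients. These exponents are optimal even when there is no adversary. The corresponding exponents for a single Moreau-stationary point are 3 and 6 (Wu, Gu, and Yang 2026).

## 4 Conclusion

Under the criterion of Qian et al., non-convex robust optimization costs as much as training on one domain plus identifying the worst of $K$ domains, up to logarithms. It remains open whether the logarithms can be removed, and what the cost is when each model must be second-order stationary. This work is theoretical, and we have not tested the algorithms empirically.

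## Appendix

Let $E_t$ denote expectation given everything up to the choice of $W_t$. Powers of vectors are taken coordinatewise. Put

$$u_t=\mathbf f(W_t),\qquad a_t=u_t-(q_t^\top u_t)\mathbf 1,\qquad v_t=q_t^\top a_t^2,\qquad V=\sum_tv_t.$$

By (A1), $\operatorname{osc}(a_t)\le1$ and $\|a_t\|_\infty\le1$. By (1), $p_t^\top u_t=q_t^\top u_t+v_t$. Hence $E_t\hat v_t=v_t$. Also $|\hat v_t|\le1$, and its conditional variance is at most $1/m$.

Let $n_k$ be the number of queries to domain $k$ in step 4. Then $E_tn_k=1/\kappa$ and $n_k\le1+1/\kappa$. Given $s$, the coordinate $h_{t,k}/\kappa$ is a sum of $n_k$ independent terms in $[-1,1]$, each with mean $a_{t,k}$. Therefore

$$
E_th_t=a_t,\qquad\|h_t\|_\infty\le1+\kappa,\qquad
E_th_{t,k}^2\le\kappa^2E_t\big[n_k+n_k(n_k-1)a_{t,k}^2\big]\le\kappa+a_{t,k}^2. \tag{5}
$$

The step-sizes are nonincreasing, $\eta_t$ is known before round $t$, and $\eta_1\le1/(2+\kappa)$.

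### Proof of Lemma 1

The function $Z(\eta,H)=\eta^{-1}\log\big(\frac1K\sum_ke^{\eta H_k}\big)$ is nondecreasing in $\eta$, and it is at least $\max_kH_k-\log(K)/\eta$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$Z(\eta_{t+1},H_t)-Z(\eta_t,H_{t-1})\le\frac1{\eta_t}\log\sum_kq_{t,k}e^{\eta_th_{t,k}}\le q_t^\top h_t+\eta_tq_t^\top h_t^2.$$

Sum over $t$ and take expectations. Using (5), $q_t^\top a_t=0$ and step 6,

$$E\max_kH_{T,k}\le\frac{\log K}{\eta_1}+\frac{EM_T}2+\eta_1\kappa T+\eta_1EV.$$

Doob's $L^2$ inequality for the martingale $\sum_{\tau\le t}(\hat v_\tau-v_\tau)$ gives $EM_T\le EV+2\sqrt{T/m}$. As $\eta_1\le1/2$,

$$E\max_kH_{T,k}\le\frac{\log K}{\eta_1}+\eta_1\kappa T+\sqrt{T/m}+EV.$$

By (5), the variable $\eta_1(a_{t,k}-h_{t,k})$ is at most 1. It has conditional mean zero and conditional variance at most $\eta_1^2\kappa$. Its exponential therefore has conditional mean at most $e^{\eta_1^2\kappa}$. Multiplying over $t$, summing over $k$ and applying Jensen's inequality gives

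$$E\max_k\sum_t(a_{t,k}-h_{t,k})\le\frac{\log K}{\eta_1}+\eta_1\kappa T.$$

Now $T\mathcal R=E\max_k\sum_ta_{t,k}-EV$, so $EV$ cancels:

$$T\mathcal R\le\frac{2\log K}{\eta_1}+2\eta_1\kappa T+\sqrt{T/m}\le(4+2\kappa)\log K+5\sqrt{\kappa T\log K}.\qquad\blacksquare$$

### Proof of Lemma 2

**Step 1: the weighted variance.** Let

$$x_t=\frac{\eta_t}{\eta_{t+1}}-1=\frac{\eta_t(M_t-M_{t-1})}{2\log K}\in[0,\tfrac12].$$

Then $x_t\le\frac32\log(1+x_t)$. Since $M_T\le T$, we have $\sum_t\log(1+x_t)=\log(\eta_1/\eta_{T+1})\le\log(eT)$. The partial sums of $\hat v_t$ are at most $M_t$, and $\eta_t$ is nonincreasing. Summation by parts therefore gives

$$\sum_t\eta_t\hat v_t\le\sum_t\eta_t(M_t-M_{t-1})=2\log K\sum_tx_t\le3\Lambda.$$

Put $w_t=\eta_t^2q_t^\top h_t^2$. Taking expectations and using (5),

$$E\sum_t\eta_tv_t\le3\Lambda,\qquad E\sum_tw_t\le\eta_1^2\kappa T+3\eta_1\Lambda\le\tfrac52\Lambda. \tag{6}$$

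**Step 2: linearizing the potential.** Let $\psi_t=a_t+a_t^2/2$. The entries of $a_t$ lie in a subinterval of $[-1,1]$ of length 1, so $\operatorname{osc}(\psi_t)\le3/2$. For every $q$ we have $\operatorname{Var}_q(u_t)\le q^\top a_t^2$, with equality at $q=q_t$. Hence

$$\Phi_{t+1}(W_t)-\Phi_t(W_t)\le(q_{t+1}-q_t)^\top\psi_t. \tag{7}$$

We move from $q_t$ to $q_{t+1}$ through $q_t^+\propto\exp(\eta_tH_t)$.

**Step 3: the change of $H$.** Let $z=\eta_th_t$ and $q(s)\propto q_te^{sz}$ for $s\in[0,1]$. Since $\|z\|_\infty\le1$, we have $q(s)\le e^2q_t$. Thus $\operatorname{Var}_{q(s)}(z)\le e^2w_t$. With bars denoting means under $q(s)$,

$$
\frac{d}{ds}q(s)^\top\psi_t=\operatorname{Cov}_{q(s)}(z,\psi_t),\qquad
\frac{d^2}{ds^2}q(s)^\top\psi_t=E_{q(s)}\big[(z-\bar z)^2(\psi_t-\bar\psi_t)\big]\le\tfrac32e^2w_t.
$$

Also $E_t\operatorname{Cov}_{q_t}(z,\psi_t)=\eta_t(v_t+\frac12q_t^\top a_t^3)\le\frac32\eta_tv_t$, and $\|q'(s)\|_1=E_{q(s)}|z-\bar z|\le e\sqrt{w_t}$. Taylor's formula and integration give

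$$E_t(q_t^+-q_t)^\top\psi_t\le\tfrac32\eta_tv_t+6E_tw_t,\qquad\|q_t^+-q_t\|_1^2\le e^2w_t.$$

**Step 4: the change of $\eta$.** For $q\propto\exp(\eta H_t)$,

$$\frac{dq_k}{d\log\eta}=q_k\Big(\log q_k-\sum_jq_j\log q_j\Big).$$

This vector has $\ell_1$ norm at most twice the entropy of $q$, hence at most $2\log K$. So $b_t:=\|q_{t+1}-q_t^+\|_1\le2\log K\cdot\log(1+x_t)$. It follows that

$$b_t\le\tfrac12,\qquad\sum_tb_t\le2\Lambda,\qquad(q_{t+1}-q_t^+)^\top\psi_t\le\tfrac34b_t.$$

By (6) and Steps 3 and 4, the expected sum of (7) is at most $(\frac92+15+\frac32)\Lambda=21\Lambda$. Similarly,

$$E\sum_t\|q_{t+1}-q_t\|_1^2\le2e^2\cdot\tfrac52\Lambda+2\Lambda\le40\Lambda.$$

**Step 5: other points.** Let $\operatorname{osc}(u)\le1$. Coupling the two contestants shows that the total variation distance between $p(u,q_{t+1})$ and $p(u,q_t)$ is at most $\|q_{t+1}-q_t\|_1$. By (1), their difference is the gradient of $u\mapsto\phi(u,q_{t+1})-\phi(u,q_t)$.

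Integrate this gradient along the segment from $u_t$ to $\mathbf f(X_{t+1})$, on which $\operatorname{osc}\le1$. With $o_t=\operatorname{osc}(\mathbf f(X_{t+1})-u_t)$,

$$(\Phi_{t+1}-\Phi_t)(X_{t+1})-(\Phi_{t+1}-\Phi_t)(W_t)\le o_t\|q_{t+1}-q_t\|_1\le o_t^2+\tfrac14\|q_{t+1}-q_t\|_1^2.$$

Finally,

$$\sum_t[\Phi_t(X_t)-\Phi_t(X_{t+1})]=\Phi_1(X_1)-\Phi_{T+1}(X_{T+1})+\sum_t(\Phi_{t+1}-\Phi_t)(X_{t+1}).$$

Here $\Phi_1(X_1)\le B+\frac18$ and $\Phi_{T+1}\ge0$. The expectation is at most $B+\frac18+31\Lambda+E\sum_to_t^2$, which proves (2). $\blacksquare$

### Proof of Theorem 1

The function $c=f_i-f_j$ is $2L$-smooth and satisfies $|c|\le1$. For a unit vector $y$ and $s=L^{-1/2}$,

$$2\ge c(W+sy)-c(W-sy)\ge2s\langle\nabla c(W),y\rangle-2Ls^2.$$

Therefore

$$\|\nabla f_i-\nabla f_j\|\le2\sqrt L,\qquad\operatorname{osc}\big(\mathbf f(W')-\mathbf f(W)\big)^2\le4L\|W'-W\|^2. \tag{8}$$

We can write $\nabla\Phi_t=E_{i,j\sim q_t}[\pi_{ij}\nabla f_i+(1-\pi_{ij})\nabla f_j]$, where $\pi_{ij}=(1+f_i-f_j)/2\in[0,1]$. By (8), $\pi_{ij}$ is $\sqrt L$-Lipschitz. So $\Phi_t$ is smooth with constant $L+\sqrt L\cdot2\sqrt L=3L$.

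Apply the descent inequality, (8), and (2) with $X_t=W_t$. For any steps of the form $W_{t+1}=W_t-\eta_wG_t$, this gives

$$\eta_wE\sum_t\langle\nabla_t,G_t\rangle\le A+\tfrac{11}2L\eta_w^2E\sum_t\|G_t\|^2. \tag{9}$$

A winner's gradient $g$ satisfies $E_t\|g-\nabla f_1(W_t)\|^2\le\sigma^2$, so its variance is at most $\sigma^2$. Thus $E_t\|\hat g_t\|^2\le\|\nabla_t\|^2+\sigma^2/m$. Taking $G_t=\hat g_t$ and $\eta_w\le1/(11L)$ in (9) yields

$$\mathcal G\le\frac{2A}{\eta_wT}+\frac{11L\eta_w\sigma^2}m.$$

The stated step-size gives the bound on $\mathcal G$. By Lemma 1, it now suffices to take

$$T=\tilde O\Big(\frac{LB}{\epsilon^2}+\frac{LB\sigma^2}{m\epsilon^4}+\frac1\delta+\frac K{m\delta^2}\Big).$$

For $m=1$ this proves (3).

For explicit weights, replace $p_t$ by the histogram $\hat p_t$ of the $m$ winners. Since $E_t\hat p_t=p_t$, the value of $\mathcal R$ is unchanged. By (A2) and (8), $\mathcal G$ grows by at most $\varsigma^2/m$, where $\varsigma^2=\min\{\sigma^2,4L\}$. Take $m=1+\lfloor\varsigma^2/\epsilon^2\rfloor$. The cost $4mT$ still obeys (3), because $\varsigma^2\le\sigma^2$ and

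$$\frac{\varsigma^2}{\epsilon^2\delta}\le\frac{2\sigma\sqrt L}{\epsilon^2\delta}\le\frac{L\sigma^2}{\epsilon^4}+\frac1{\delta^2}.$$

Replacing $\epsilon$ by $\epsilon/\sqrt2$ completes the proof. $\blacksquare$

### Proof of Corollary 1

The left side equals $\mathcal R+E\frac1T\sum_t\mathcal L(p_t,W_t)$. Apply the hypothesis to each term, use $\inf_W\mathcal L(p_t,W)\le\inf_W\max_kf_k(W)$, and apply Jensen's inequality to $\omega$. $\blacksquare$

### Proof of Theorem 2

Take the stated $T$ and $m=\lceil11K/\delta\rceil$. Lemma 1 gives $\mathcal R\le\delta$, and Algorithm 1 uses $O(K\log(K)/\delta^2)$ queries.

In round $t$, run SGD on the fixed function $\Phi_t$ from $Y_0=W_{t-1}$. Each step uses one fresh duel and step-size $\eta_w=\min\{1/(3L),\epsilon^2/(6L\sigma^2)\}$. As in Lei and Jordan (2017), stop after an independent geometric number $N\in\{0,1,\dots\}$ of steps, with mean $n=4A/(\eta_wT\epsilon^2)$. Set $W_t=Y_N$.

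Condition on the start of the round. Since $\Phi_t$ is $3L$-smooth,

$$E[\Phi_t(Y_j)-\Phi_t(Y_{j+1})]\ge\tfrac{\eta_w}2E\|\nabla\Phi_t(Y_j)\|^2-\tfrac32L\eta_w^2\sigma^2.$$

Multiply by $\Pr(N>j)=n\Pr(N=j)$ and sum over $j$. The series converge absolutely, since $0\le E\Phi_t(Y_j)\le\Phi_t(Y_0)+O(j)$. We obtain

$$E[\Phi_t(W_{t-1})-\Phi_t(W_t)]\ge n\Big(\tfrac{\eta_w}2E\|\nabla_t\|^2-\tfrac32L\eta_w^2\sigma^2\Big).$$

Use (2) with $X_{t+1}=W_t$, for which the remainder vanishes. This gives $\mathcal G\le2A/(\eta_wnT)+3L\eta_w\sigma^2\le\epsilon^2$. The SGD steps use $3nT=12A/(\eta_w\epsilon^2)$ queries in expectation, which is within (3). $\blacksquare$

### Proof of Theorem 3

We apply the estimator of Fang et al. (2018) jointly to the changes of $W$ and $q$.

For a pair of domains $(i,j)$, draw four independent examples. Two supply losses $\ell_i,\ell_j$ and the other two supply gradients $g_i,g_j$. Define

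$$\Gamma(W)=\pi(W)g_i(W)+(1-\pi(W))g_j(W),\qquad\pi(W)=\tfrac12\big(1+\ell_i(W)-\ell_j(W)\big).$$

If $(i,j)\sim q_t\otimes q_t$, then $E\,\Gamma(W)=\nabla\Phi_t(W)$. Given $(i,j)$, the weight $\pi$ is independent of the gradients. By convexity, $\Gamma(W)$ therefore has variance at most $\sigma^2$ under any distribution of $(i,j)$.

With the same examples at two points, and primes denoting evaluation at $W'$,

$$\Gamma'-\Gamma=\pi'(g_i'-g_i)+(1-\pi')(g_j'-g_j)+(\pi'-\pi)(g_i-g_j).$$

By (A3), its root mean square is at most $(L+\sqrt L\cdot2\sigma)\|W'-W\|\le5L\|W'-W\|$.

Write $q_{t+1}\otimes q_{t+1}-q_t\otimes q_t=\tau(\nu^+-\nu^-)$, where $\nu^\pm$ are distributions and $\tau\le\|q_{t+1}-q_t\|_1$ is the total variation distance. Draw $\Gamma,\Gamma^+,\Gamma^-$ independently, with pairs from $q_t\otimes q_t$, $\nu^+$ and $\nu^-$ respectively. Then

$$\Gamma(W_{t+1})-\Gamma(W_t)+\tau\big(\Gamma^+(W_{t+1})-\Gamma^-(W_{t+1})\big) \tag{10}$$

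has conditional mean $\nabla_{t+1}-\nabla_t$. Its conditional variance is at most $25L^2\|W_{t+1}-W_t\|^2+8L\|q_{t+1}-q_t\|_1^2$.

Divide time into blocks of length $n=1+\lfloor2\sigma/\epsilon\rfloor$. At the start of a block, let $G_t$ be the average of $n^2$ copies of $\Gamma(W_t)$. Within a block, obtain $G_{t+1}$ by adding to $G_t$ the average of $n$ copies of (10). Set $W_1=W_0$ and $W_{t+1}=W_t-\eta_wG_t$, with $\eta_w=1/(15L)$.

The error $G_t-\nabla_t$ is a martingale within each block, and each increment affects at most $n$ rounds. By Lemma 2,

$$E\sum_t\|G_t-\nabla_t\|^2\le\frac{T\sigma^2}{n^2}+25L^2\eta_w^2E\sum_t\|G_t\|^2+320L\Lambda.$$

Insert $2\langle\nabla_t,G_t\rangle=\|\nabla_t\|^2+\|G_t\|^2-\|G_t-\nabla_t\|^2$ into (9). Since $11L\eta_w+25L^2\eta_w^2<1$, the terms in $\|G_t\|^2$ can be dropped. This leaves

$$\mathcal G\le\frac{40LA}T+\frac{\sigma^2}{n^2}\le\frac{40LA}T+\frac{\epsilon^2}4.$$

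Together with Lemma 1, a horizon $T=\tilde O(LB/\epsilon^2+1/\delta)$ and a batch size $m=\lceil O(K\log(K)/(\delta^2T))\rceil$ suffice. The number of queries is $O(n^2+nT+mT)$. The claim follows from $\sigma/(\epsilon\delta)\le\sigma^2/\epsilon^2+1/\delta^2$ and $\sigma^2\le4LB$. $\blacksquare$

### Proof of Theorem 4

We use the learner of Cutkosky, Mehta, and Orabona (2023). Set $m=1$, $n=\lceil64\sigma^2/\epsilon^2\rceil$ and $r=\rho/n$, and let $T$ be a multiple of $n$. Starting from $X_1=W_0$, put

$$X_{t+1}=X_t+d_t,\qquad W_t=X_t+s_td_t,$$

where the $s_t$ are independent and uniform on $[0,1]$. Set $d_t=0$ at the start of each block. Within a block, let $d_{t+1}$ be the projection of $d_t-\frac r{\sigma\sqrt n}\hat g_t$ onto the ball of radius $r$. The models in a block lie on a path of length at most $nr=\rho$.

Each $\Phi_t$ is differentiable and $\sigma$-Lipschitz. Averaging over $s_t$ gives

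$$E[\Phi_t(X_{t+1})-\Phi_t(X_t)]=E\langle\hat g_t,d_t\rangle.$$

For a block $I$, let $y$ be a vector of norm $r$ opposite to $\sum_{t\in I}\nabla_t$. The usual telescoping bound for projected gradient descent holds pathwise and gives $E\sum_{t\in I}\langle\hat g_t,d_t-y\rangle\le r\sigma\sqrt n$. Also $E\|\sum_{t\in I}(\hat g_t-\nabla_t)\|\le\sigma\sqrt n$. Hence

$$r\,E\Big\|\sum_{t\in I}\nabla_t\Big\|\le E\sum_{t\in I}[\Phi_t(X_t)-\Phi_t(X_{t+1})]+2r\sigma\sqrt n.$$

Sum over the blocks and apply (2), where each oscillation is at most $2\sigma r$. Dividing by $rT$ shows that a uniformly random block satisfies

$$E\Big\|\frac1n\sum_{t\in I}\nabla_t\Big\|\le\frac{An}{\rho T}+\frac{4\sigma^2\rho}n+\frac{2\sigma}{\sqrt n}\le\frac{An}{\rho T}+\frac\epsilon{16}+\frac\epsilon4.$$

Take $T\ge2An/(\rho\epsilon)$, and large enough for Lemma 1 to give $\mathcal R\le\delta$. $\blacksquare$

### Proof of Theorem 5

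It suffices to prove the two terms separately.

We use Theorem 3 of Arjevani et al. (2023). It concerns $L$-smooth functions $F$ with $F(0)-\inf F\le B$, observed through exact values and unbiased gradients of variance at most $\sigma^2$. For $\epsilon\le c'\sqrt{LB}$ and large dimension, every randomized algorithm that achieves $E\|\nabla F\|\le\epsilon$ needs $\Omega(LB\sigma^2/\epsilon^4)$ queries in the worst case. If the gradients are mean-square $L$-smooth and examples can be reused at several points, it needs $\Omega(LB\sigma/\epsilon^3)$.

Take all $K$ domains equal to $F-F(0)+B$, with exact values and $W_0=0$. Then (A1) and (A2) hold, as does (A3) in the second case. A uniformly random model from an $(\epsilon,\delta)$-solution has $E\|\nabla F\|\le\epsilon$. This gives the first term.

For the second term we follow the bandit argument of Auer et al. (2002). Let the losses be Bernoulli and independent of $W$, with zero gradients. Under $P_0$ all means are $1/2$. Under $P_j$ the mean of domain $j$ is raised by $b=4\delta\le1/4$. Draw $t$ uniformly and $J\sim p_t$. Under $P_j$ we have $\mathcal R=b\,P_j(J\ne j)$, so $P_j(J=j)\ge3/4$.

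Let $N_j$ count the examples drawn from domain $j$. The chain rule gives

$$\mathrm{KL}(P_0\|P_j)=-\tfrac12\log(1-4b^2)\,E_0N_j\le4b^2E_0N_j.$$

By the inequalities of Pinsker and Jensen,

$$\frac34\le\frac1K\sum_jP_j(J=j)\le\frac1K+b\sqrt{\frac{2N}K}.$$

Since $K\ge2$, we get $N\ge K/(512\delta^2)$. $\blacksquare$

### Proof of Proposition 1

We start from a game that needs large support, in the spirit of Klein and Young (2015), and place a long chain in front of each strategy.

Let $n\ge2$ be the largest power of two with $n\le1/(400\delta^2)$. Take an $n\times n$ Hadamard matrix whose first column is all ones, and delete that column. Its rows $y_1,\dots,y_n$ sum to zero. For every probability vector $\lambda$,

$$\Big\|\sum_i\lambda_iy_i\Big\|^2=n\|\lambda\|^2-1.$$

If $\lambda$ has at most $n/2$ nonzero entries, this is at least 1. In that case $\|\sum_i\lambda_iy_i\|_\infty\ge n^{-1/2}\ge20\delta$.

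Let $S=\lceil\delta/\gamma\rceil$. The models are the pairs $(i,s)$ with $i\le n$ and $0\le s\le S$, and the initial model is $(1,0)$. Their loss vectors are

$$u(i,s)=\big(\tfrac12-s\gamma\big)\mathbf 1+\tfrac14(y_i,-y_i),$$

with coordinates repeated to obtain $K$ domains. For $s<S$, the improver maps $(i,s)$ to $(i,s+1)$. At $(i,S)$ it returns some $(j,0)$ that gains at least $\gamma$ if there is one, and otherwise declares the pair stuck.

Since the $y_j$ sum to zero, $\min_jp^\top u(j,0)\le1/2$ for every $p$. So every stuck pair has the form $((i,S),p)$ with $p^\top u(i,S)\le1/2+\gamma$. A distribution that uses at most $n/2$ such models has regret at least

$$\big(\tfrac12-S\gamma+5\delta\big)-\big(\tfrac12+\gamma\big)\ge2\delta.$$

Hence more than $n/2$ chains must be traversed to their ends. This takes at least $nS/2=\Omega(1/(\gamma\delta))$ calls. $\blacksquare$

### Proof of Theorem 6

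In this proof, put $\bar\sigma^2=\sigma^2/m$, $\eta_w=1/(230L)$ and $v_t=\|p_t-q_t\|^2$. Define

$$Q(W,p,q)=\mathcal L(p,W)-L\|p-q\|^2,\qquad\mathcal E(W,p,q)=\max_{p'\in\mathcal P}Q(W,p',q)-Q(W,p,q).$$

Let $Q_t$ and $e_t$ be their values at $(W_t,p_t,q_t)$. Note that $e_1\le B$. As a function of $p$, $Q$ is $L$-strongly concave and $3L$-smooth. Its maximizer $p^*$ satisfies $\mathcal E\ge\frac L2\|p-p^*\|^2$.

Since $\gamma_t\le1$, we have $q_t\in\mathcal P$ and $v_t\le D^2$. Comparison with an integral gives

$$\sum_t\gamma_tv_t\le D^2\log(1+T). \tag{11}$$

Finally, let $d_t=W_{t+1}-W_t$ and $\zeta_t=\|d_t\|+2\|q_{t+1}-q_t\|$. Then $\zeta_t^2\le2\|d_t\|^2+8\gamma_tv_t$.

**Step 1: the update of $p$.** Let $\xi_t=\hat g^p_t-\nabla_p\mathcal L(p_t,W_t)$ and $e_t'=\mathcal E(W_t,p_{t+1},q_t)$. For every $y\in\mathcal P$, the projection gives

$$\langle\nabla_pQ_t+\xi_t,y-p_{t+1}\rangle\le2L\big(\|y-p_t\|^2-\|y-p_{t+1}\|^2-\|p_{t+1}-p_t\|^2\big).$$

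Smoothness and Young's inequality give

$$\langle\nabla_pQ_t+\xi_t,p_{t+1}-p_t\rangle\le e_t-e_t'+2L\|p_{t+1}-p_t\|^2+\frac{\|\xi_t\|^2}{2L}.$$

Adding the two,

$$\langle\nabla_pQ_t+\xi_t,y-p_t\rangle\le2L\big(\|y-p_t\|^2-\|y-p_{t+1}\|^2\big)+e_t-e_t'+\frac{\|\xi_t\|^2}{2L}. \tag{12}$$

Take $y=p_t+(p_t^*-p_t)/4$. Strong concavity gives $\langle\nabla_pQ_t,y-p_t\rangle\ge e_t/4+2L\|y-p_t\|^2$. Taking expectations in (12),

$$Ee_t'\le\tfrac34Ee_t+\frac{\bar\sigma^2}{2L}.$$

**Step 2: tracking the maximizer.** By Danskin's theorem, $\|\nabla_W\mathcal E\|\le L\|p-p^*\|$ and $\|\nabla_q\mathcal E\|=2L\|p-p^*\|$. Fix $p$ and move along the segment from $(W_t,q_t)$ to $(W_{t+1},q_{t+1})$. The derivative of $\mathcal E$ is at most $\zeta_t\sqrt{2L\mathcal E}$ in absolute value, so $\sqrt{\mathcal E}$ changes by at most $\zeta_t\sqrt{L/2}$. Using this with $p=p_{t+1}$ and with $p=p_t$,

$$e_{t+1}\le\tfrac76e_t'+\tfrac72L\zeta_t^2,\qquad\mathcal E(W_{t+1},p_t,q_{t+1})\le2e_t+L\zeta_t^2. \tag{13}$$

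The first bound and Step 1 give a contraction with factor $7/8$. Summing,

$$E\sum_{t\le T+1}e_t\le8B+\frac{5T\bar\sigma^2}L+28L\,E\sum_t\zeta_t^2. \tag{14}$$

**Step 3: the gradient.** Change $(W,q)$ first and $p$ second. The change of $p$ raises $Q$ by at most $\mathcal E(W_{t+1},p_t,q_{t+1})$. By smoothness and (13),

$$Q_{t+1}-Q_t\le\langle\nabla_W\mathcal L(p_t,W_t),d_t\rangle+\tfrac L2\|d_t\|^2+2L\gamma_tv_t+2e_t+L\zeta_t^2.$$

Also $Q_1-Q_{T+1}\le B+LD^2+e_{T+1}$. Sum over $t$, take expectations and use (14):

$$\eta_wT\mathcal G\le17B+LD^2+\frac{10T\bar\sigma^2}L+115L\,E\sum_t\|d_t\|^2+458L\,E\sum_t\gamma_tv_t.$$

We have $E\sum_t\|d_t\|^2\le\eta_w^2T(\mathcal G+\bar\sigma^2)$ and $115L\eta_w^2=\eta_w/2$. With (11), this gives $\mathcal G=O(LA'/T+\bar\sigma^2)$. Substituting back into (14),

$$E\sum_te_t=O(A'+T\bar\sigma^2/L). \tag{15}$$

**Step 4: the regret.** For $y\in\mathcal P$,

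$$\langle\nabla_p\mathcal L(p_t,W_t),y-p_t\rangle=\langle\nabla_pQ_t,y-p_t\rangle+2L\langle p_t-q_t,y-q_t\rangle-2Lv_t. \tag{16}$$

Since $1/\gamma_t$ is nondecreasing, the update of $q$ gives

$$2\sum_t\langle p_t-q_t,y-q_t\rangle=\sum_t\Big(\frac{\|y-q_t\|^2-\|y-q_{t+1}\|^2}{\gamma_t}+\gamma_tv_t\Big)\le\frac{D^2}{\gamma_T}+\sum_tv_t=D^2+2\sum_tv_t.$$

So the last two terms of (16) sum to at most $LD^2$. By (12) and $e_t'\ge0$, the first term sums to at most

$$2LD^2+\sum_te_t+\sum_t\frac{\|\xi_t\|^2}{2L}+\sum_t\langle\xi_t,p_t-p_1\rangle+D\Big\|\sum_t\xi_t\Big\|.$$

This bound does not depend on $y$. The inner products have mean zero. The last term has mean at most $D\bar\sigma\sqrt T\le LD^2+T\bar\sigma^2/L$. Applying (15) and dividing by $T$ completes the proof. $\blacksquare$
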